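\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\sg}{\mathsf g}
\newcommand{\sh}{\mathsf h}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}
\title{Order-Optimal Degrees of Freedom from Delayed Channel Information with Logarithmic Decoding Delay in the Block-Fading Multi-User MIMO Downlink}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We investigate how long users must wait to obtain the multiplexing gain of completely outdated Channel State Information at the Transmitter (CSIT). The downlink has $N$ single-antenna users and at least $N$ transmit antennas. Its Rayleigh fading is constant over intervals of $L$ channel uses, and all terminals learn the channel when an interval ends. Messages must be decoded within a frame of $T$ intervals, which stays fixed as the SNR grows. The Maddah-Ali--Tse scheme attains about $N/\ln N$ degrees of freedom (DoF) over exponentially many channel uses. For $L\ge2$ we construct a nonlinear scheme that attains $N/(LT)$ DoF with only $T=\lceil\log_LN\rceil$ intervals. We prove that every code needs $T=\Omega(\ln N)$ to attain a constant fraction of $N/\ln N$, and that linear schemes have at most $20L^2T^3$ DoF. For every fixed $L$, including $L=1$, a delay polylogarithmic in $N$ suffices for any fixed fraction below one of $N/\ln N$ when $N$ is large. The schemes rewrite an already transmitted signal as a polynomial in the channel gains and differentiate it. They require a very high SNR, and signaling overheads are not counted.
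\end{abstract}

{\bf Keywords:} {\small Decoding Delay, Degrees of Freedom, Delayed Channel State Information, Multi-User MIMO, Real Interference Alignment}

\section{Introduction}

A base station (BS) with many antennas can serve many users at once if it knows their channels. In a frequency division system this knowledge comes from feedback, and it may be obsolete when it arrives. Maddah-Ali and Tse \cite{MAT} showed that even completely outdated CSIT is valuable. With $N$ users and $N$ antennas, their scheme (the MAT scheme) attains $N/(1+\frac12+\cdots+\frac1N)\sim N/\ln N$ DoF, which is optimal for i.i.d.\ fading.

The price is delay. The MAT scheme has $N$ phases and spends at least one channel use on every nonempty subset of the users. Its truncation to $T$ rounds, described by Adhikary et al.\ \cite{Adhikary}, attains at most $T$ DoF. Later work has studied the cost of feedback \cite{CYE} and has combined the $N$ phases with imperfect current CSIT \cite{QMAT}. Achievable tradeoffs between DoF and delay were given in \cite{Torrellas} for linear schemes on the interference channel. Ouyang, Prasad and Rangarajan \cite{OPR} studied scheduling with coarse current and finer delayed CSIT. They divide time into intervals of three slots with a common channel, and a transmission remains pending until its pair of users is scheduled again. They list delay constraints among the open issues.

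In this paper we ask how much of the gain of delayed CSIT any scheme can retain under a hard delay constraint. We keep the interval structure of \cite{OPR}, with $L$ slots per interval, but allow arbitrary coding. Throughout, the SNR tends to infinity with all other parameters fixed. Our schemes use no current CSIT. They need delayed CSIT from all users, and the users must learn all channels by the end of the frame. With at least $N$ transmit antennas, the contributions are as follows.

$\bullet$ For $L\ge2$, a frame of $T$ intervals delivers one full-rate symbol to each of up to $L^T$ users (Theorem \ref{th:main}). The DoF can thus grow exponentially with the delay. For $L=3$, about $3\log_3N$ channel uses give asymptotically more than $36\%$ of the DoF available with unlimited delay.

$\bullet$ For every fixed $L\ge1$ and large $N$, any fixed fraction below one of $N/\ln N$ is attained with a delay polylogarithmic in $N$ (Theorem \ref{th:full}). This includes the original model of \cite{MAT}.

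$\bullet$ Without current CSIT, no code attains a constant fraction of $N/\ln N$ in $o(\ln N)$ intervals (Theorem \ref{th:conv}). For fixed $L\ge2$ the least delay that gives order-optimal DoF is therefore $\Theta(\ln N)$. Linear schemes need $N^{1/3-o(1)}$ intervals, even with coarse current CSIT (Theorem \ref{th:lin}).

Monomials in the channel gains were introduced for alignment in \cite{CJ}, and integer combinations of them in \cite{Motahari}. Decoding the integer coefficients of a received signal and processing them further is the method of \cite{NW,SA}. In those works the transmitter knows the channel when it builds its constellation. Here the expansion is made after the transmission, and the Leibniz rule then compresses what remains to be sent. Our auxiliary problem is an approximate form of linear computation broadcast \cite{YJ}. The merging step behind Theorem \ref{th:full} resembles the channel matching of ergodic alignment with delayed feedback \cite{KC}, but it does not wait for matching channels. The general converse builds on the genie chain of \cite{MAT} and the caching bound of \cite{YMA}. The linear converse counts dimensions in the spirit of \cite{BCT}.

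In the following, $\log$ has base two. A \emph{Gaussian matrix} has i.i.d.\ $\mathcal{CN}(0,1)$ entries. For a polynomial $p$ with Gaussian integer coefficients, the height $\hgt(p)$ is the largest absolute value of a real or imaginary part of a coefficient.

\section{System Model and Problem Formulation}

The BS has $M_t$ antennas and serves $N$ single-antenna users. Time is divided into intervals of $L$ slots, and each slot is one channel use. In slot $j$ of interval $k$, user $i$ receives
\begin{equation}
y_i[k,j]=\bm h_i[k]\,\bm x[k,j]+z_i[k,j],\qquad E\|\bm x[k,j]\|^2\le P .
\end{equation}
The entries of the vectors $\bm h_i[k]\in\C^{1\times M_t}$ and the noise samples are i.i.d.\ $\mathcal{CN}(0,1)$. The BS and the users learn all channels of an interval at its end. As in \cite{MAT,OPR}, feedback and feed-forward overheads are not counted. The model of \cite{MAT} has $L=1$, and the intervals of \cite{OPR} have $L=3$.

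\subsection{Frame-based codes and degrees of freedom}

A frame consists of $T$ intervals. At its start the BS holds independent uniform messages $W_i\in\mathcal W_i$. Each $\bm x[k,j]$ is a function of the messages and of the channels of earlier intervals. User $i$ decodes $W_i$ at the end of the frame, so the delay is $LT$ channel uses. We let $D(N,T)$ be the supremum of
\[
\lim_{P\to\infty}\frac{\sum_i\log|\mathcal W_i|}{LT\log P}
\]
over families of codes whose error probability, averaged over messages, fading and noise, tends to zero as $P\to\infty$. There is no coding across frames.

\subsection{Conventional linear schemes}\label{sec:linear}

In a linear scheme user $i$ has $b_i$ complex symbols. All symbols are stacked in $\bm s$, and $\bm x[k,j]=\bm E_j[k]\bm s$, where the matrices $\bm E_j[k]$ are arbitrary functions of the CSIT. Almost surely, the coordinate functionals of the symbols of user $i$ must lie in the span of the rows $\bm h_i[k]\bm E_j[k]$ that it observes in the frame. The DoF of the scheme is $\sum_ib_i/(LT)$. The precoding in \cite{MAT,Adhikary,OPR} is linear. For this class we also allow coarse current CSIT, by which we mean any estimates given which (and given the past) the current channel matrix still has a density. Finite codebooks have this property.

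\section{Order-optimal frame-based transmission}

We first define a class of pending demands. We then show that one interval replaces such a demand by a smaller one of the same kind.

\subsection{Pending demands}

In problem $\Pc(n,q,m)$, all terminals know $nq$ independent $N\times m$ Gaussian matrices $\bm G_{c,\rho}$, where $1\le c\le n$ and $1\le\rho\le q$. These matrices are independent of the future channels. The BS holds vectors $\bm v_1,\dots,\bm v_n\in\C^m$ whose entries have modulus at most one. User $i$ demands the $i$th entries of all the products $\bm G_{c,\rho}\bm v_c$.

The problem is \emph{solvable in $t$ intervals} if for every $\delta>0$ there are $t$-interval schemes, indexed by $P$ and allowed to use common randomness, with the following properties.
\begin{itemize}
\item Every slot has power at most $P$, and every user outputs a list of at most $P^\delta$ vectors.
\item There is an event, determined by the matrices, the channels and the common randomness, whose probability tends to one. On this event, for all $\bm v_1,\dots,\bm v_n$ and all noise samples of modulus at most $\ln P$, each list contains a vector within $P^{-1/2}$ of the demand in every coordinate.
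\end{itemize}
The guarantee is uniform in the vectors, so they may depend on the matrices. Let $t(n,q,m)$ be the least such $t$. Padding with zeros and fresh Gaussian entries shows that it is nondecreasing in $n$ and $m$.

Sending the $nm$ entries one at a time from the first antenna gives
\begin{equation}\label{eq:bc}
t(n,q,m)\le\lceil nm/L\rceil .
\end{equation}
Indeed, with probability tending to one, all first-antenna gains exceed $1/\ln P$ and all matrix entries are below $\ln P$ in modulus. Each user then computes its demand with error $O(P^{-1/2}\ln^3P)$ and lists the nearby points of a grid of mesh $P^{-1/2}$.

\begin{lemma}\label{lem:code}
If $t(n,1,N)\le T$, then $D(N,T)\ge nN/(LT)$.
\end{lemma}
\begin{proof}
Fix $\delta>0$. Give each user $n$ messages with $\lfloor P^{1-2\delta}\rfloor$ values each, and map all values to independent uniform points of the unit disc. Let $\bm s_c\in\C^N$ collect the points of the $c$th messages, and put $\bm v_c=\bm G_{c,1}^{-1}\bm s_c/\ln P$. With probability tending to one, these vectors are admissible, and for each message the user obtains at most $P^\delta$ candidates, one of them within $P^{-1/2}\ln P$ of the true point. The points of the wrong values are independent of the candidates. The probability that one of them is also this close to a candidate is at most $P^{1-2\delta}P^\delta P^{-1}\ln^2P\to0$. For each $P$, fix a realization of the codebooks and the common randomness whose error probability is at most the average. Then let $\delta\to0$.
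\end{proof}

\subsection{Polynomial descriptions of transmitted signals}\label{sec:poly}

Let $\xi\in\mathbb R^\nu$ list the real and imaginary parts of the entries of some independent Gaussian matrices. All polynomials below have $\nu$ variables and Gaussian integer coefficients. A matrix entry $g$ equals $\sg(\xi)$, where the linear polynomial $\sg$ is one variable plus $\sqrt{-1}$ times another. For an integer $d\ge1$ put
\[
\mu_d=\binom{\nu+d}{d},\qquad Q=P^{1/(2\mu_d)},\qquad \eta=\frac{\mu_{d+1}}{\mu_d}-1=\frac{\nu}{d+1}.
\]
Here $\mu_d$ is the number of monomials of degree at most $d$, and $Q\le P^\eta$.

A quantity is \emph{small} if it is at most $P^{C\eta}$ for all large $P$, with $C$ independent of $d$ and $P$. Constants in $O(\cdot)$ may depend on $d$. A user \emph{knows a polynomial} if it can compute a small list containing it. It \emph{knows a number} if it can compute a small list with an entry within a small multiple of $P^{-1/2}$ of that number.

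Combining a number of small lists that does not depend on $d$ gives a small list. So does refining the precision to $P^{-1/2}$ with a grid. Since $\eta\to0$ as $d\to\infty$, a problem is solvable if, for every $d$, the users can be made to know their demands. When we call a scheme for another problem, we use it with $\delta=\eta$.

\begin{lemma}\label{lem:exp}
Fix $d$. With probability tending to one as $P\to\infty$, the following hold.

(a) There is a small set $\Xi\subset\C$, determined by $\xi$, such that every $v$ with $|v|\le1$ can be written as
\[
v=\tau+f(\xi)+\epsilon,\qquad \tau\in\Xi,\quad |\epsilon|\le2P^{-1/2},\quad \deg f\le d,\quad \hgt(f)\le2Q .
\]

(b) If $\deg p\le d+1$ and $\hgt(p)=O(Q)$, then $|p(\xi)|\le Q^3$, and a user who knows $p(\xi)$ knows $p$.
\end{lemma}
\begin{proof}See Appendix \ref{app:exp}.\end{proof}

We call $f$ in part (a) an \emph{expansion} of $v$ at $\xi$. Let $g_1,\dots,g_m$ be matrix entries listed in $\xi$. Lemma \ref{lem:exp} gives two rules.

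\emph{Rule 1.} If $f_a$ is an expansion of $v_a$, then a user knows the number $\sum_ag_av_a$ if and only if it knows the polynomial $\sum_a\sg_af_a$. Indeed, the user can try all $|\Xi|^m$ choices of the shifts $\tau_a$, and $|\sum_ag_a\epsilon_a|$ is at most a small multiple of $P^{-1/2}$.

\emph{Rule 2.} If $\deg F_a\le d$ and $\hgt(F_a)=O(Q)$, then $v_a'=Q^{-3}F_a(\xi)$ has modulus at most one, and a user who knows $\sum_ag_av_a'$ knows $\sum_a\sg_aF_a$.

\subsection{Reducing the pending demands}

The next step is the core of the scheme.

\begin{proposition}\label{prop:leib}
If $m\le M_t$, then $t(1,1,Lm)\le1+t(1,1,m)$.
\end{proposition}
\begin{proof}
Split the vector into blocks $\bm v^{1},\dots,\bm v^{L}\in\C^m$ and the matrix into the corresponding blocks $\bm G^1,\dots,\bm G^L$. User $i$ demands $\sum_{j,a}g^j_{ia}v^j_a$.

In slot $j$ the BS sends $\sqrt{P/m}\,\bm v^j$ from its first $m$ antennas. Let $\bm H=(h_{ia})$ be the $N\times m$ channel matrix of this interval. User $i$ now knows the $L$ numbers $\sum_ah_{ia}v^j_a$.

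Once $\bm H$ has been fed back, let $\xi$ list $(\bm G^1,\dots,\bm G^L,\bm H)$. The BS computes an expansion $f^j_a$ of each $v^j_a$ at $\xi$. By Rule 1, user $i$ knows the polynomials
\[
p^j_i=\sum_{a=1}^m\sh_{ia}f^j_a,\qquad j=1,\dots,L .
\]
Let $\partial_{ia}$ be the partial derivative in the variable that represents the real part of $h_{ia}$. Define
\[
\Dc_j=\sum_{i,a}\sg^j_{ia}\,\partial_{ia},\qquad F_a=\sum_{j=1}^L\Dc_jf^j_a .
\]
Each $\Dc_j$ is a derivation with $\Dc_j\sh_{ia}=\sg^j_{ia}$. It does not increase degrees, and it multiplies heights by $O(1)$. The Leibniz rule gives, for every user $i$ simultaneously,
\begin{equation}\label{eq:leib}
\sum_{j,a}\sg^j_{ia}f^j_a=\sum_{j=1}^L\Dc_jp^j_i-\sum_{a=1}^m\sh_{ia}F_a .
\end{equation}
User $i$ can compute the first term on the right from the polynomials it knows. The second involves only the $m$ polynomials $F_a$, which are the same for all users.

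The BS therefore runs a scheme for $\Pc(1,1,m)$ with matrix $\bm H$ and entries $v_a'=Q^{-3}F_a(\xi)$. This is allowed because $\bm H$ is Gaussian and independent of later channels. By Rule 2, user $i$ then knows $\sum_a\sh_{ia}F_a$. By \eqref{eq:leib} and Rule 1, it knows its demand.
\end{proof}

Proposition \ref{prop:leib} needs the same channel in several slots and gains nothing when $L=1$. The following reductions are useful for every $L$.

\begin{proposition}\label{prop:merge}
For all positive integers $n,q,m,b$,
\begin{align}
t\big((q+1)n,q,m\big)&\le\lceil(q+1)n/L\rceil+t(qn,q+1,m)\qquad\text{if }m\le M_t,\label{eq:merge}\\
t(n,q,bm)&\le t\big((q+b)n,1,m\big).\label{eq:split}
\end{align}
\end{proposition}
\begin{proof}See Appendix \ref{app:merge}.\end{proof}

\subsection{Optimality of the frame-based scheme}

We can now state the main result.

\begin{theorem}\label{th:main}
If $L\ge2$, $N\le L^T$ and $M_t\ge\lceil N/L\rceil$, then $D(N,T)\ge N/(LT)$.
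\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:leib} $T-1$ times, padding the vector each time to a length divisible by $L$. This gives $t(1,1,N)\le T-1+t(1,1,\lceil N/L^{T-1}\rceil)$. The last term is at most one by \eqref{eq:bc}. Lemma \ref{lem:code} completes the proof.
\end{proof}

\begin{theorem}\label{th:full}
Fix integers $L\ge1$ and $c\ge1$, and let $M_t\ge N$. As $N\to\infty$, there are frame lengths $T=O\big((\ln N)^{4c+5}\big)$ with
\[
D(N,T)\ge\Big(\frac{c}{c+1}-o(1)\Big)\frac{N}{\ln N}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:full}.\end{proof}

Both theorems remain true if each fed-back channel is only located in a cell of diameter $O(P^{-1/2})$. The terminals use common randomness to draw a substitute channel from the Gaussian law conditioned on that cell. The substitute is again Gaussian, and the mismatch adds $O(1)$ to the noise, which the definition of solvability permits.

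\begin{theorem}\label{th:conv}
For all $L$, $M_t$ and $T$, without current CSIT, $D(N,T)\le N/\ln(N+1)$. If $T\le\ln(N+1)$, then
\begin{equation}\label{eq:conv}
D(N,T)\le\frac{eN}{T(N+1)^{1/T}} .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

For $L\ge3$ and $N=L^T$, Theorem \ref{th:main} is thus within a factor $e$ of the optimum. The order of the least delay also follows.

\begin{corollary}
Fix $L\ge2$ and $0<\gamma<(\ln L)/L$, and let $M_t\ge N$. As $N\to\infty$, the least $T$ with $D(N,T)\ge\gamma N/\ln N$ is $\Theta(\ln N)$.
\end{corollary}
\begin{proof}
By Theorem \ref{th:main}, $T=\lceil\log_LN\rceil$ suffices for large $N$. Conversely, suppose that $u=(\ln N)/T\ge1$. Then \eqref{eq:conv} forces $\gamma\le ue^{1-u}\le2e^{-u/2}$, so $T\ge(\ln N)/(2\ln(2/\gamma))$.
\end{proof}

Linear schemes cannot come close to this delay.

\begin{theorem}\label{th:lin}
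For all $N$ and $M_t$, a linear scheme as in Section \ref{sec:linear}, with delayed and coarse current CSIT, has $b_i\ge1$ for at most $20L^2T^3$ users. In particular, its DoF is at most $20L^2T^3$.
\end{theorem}
\begin{proof}See Appendix \ref{app:lin}.\end{proof}

\section{Numerical Results}

The table evaluates the formulas for three-slot intervals and $M_t=N=3^T$. Its entries are rounded high-SNR limits, not simulated rates. For comparison we include the $T$-round MAT scheme described in \cite{Adhikary}, whose DoF is $N/\big(\sum_{r<T}\frac1r+\frac{N+1-T}{T}\big)$. That scheme is allowed as many slots per round as it needs.

\begin{center}
\begin{tabular}{l|cccccc}
Intervals $T$ & 2 & 3 & 4 & 5 & 6 & 10\\
Users $N$ & 9 & 27 & 81 & 243 & 729 & 59049\\\hline
$T$-round MAT scheme & 1.80 & 2.75 & 3.80 & 4.87 & 5.93 & 10.0\\
Theorem \ref{th:main}, using $3T$ slots & 1.50 & 3.00 & 6.75 & 16.2 & 40.5 & 1968\\
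Upper bound \eqref{eq:conv} & 3.87 & 8.06 & 18.3 & 44.0 & 110 & 5350
\end{tabular}
\end{center}

The new scheme is ahead from $T=3$ onwards. For $T\ge16$ we have $3^T/(3T)>180T^3$, so it exceeds every linear scheme with the same frame length.

\section{Conclusions}

For fixed intervals of at least two slots, a frame of $\Theta(\ln N)$ channel uses is necessary and sufficient for order-optimal DoF with delayed CSIT. Linear schemes need exponentially more delay. Several issues remain. The schemes trade delay for SNR, and our analysis needs $\log P$ to be at least exponential in $N^2$, so the tradeoff at practical SNR is open. For $L=1$, and for fractions of $N/\ln N$ close to one, we place the least delay only between $\ln N$ and a power of $\ln N$. We do not know whether $D(N,T)$ is bounded in $N$ for fixed $L$ and $T\ge2$. Nor do we know whether linear schemes need exponential, and not just polynomial, delay.

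\appendices

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

We use the following case of a theorem of Kleinbock and Margulis \cite{KM}. Let $\phi_1,\dots,\phi_s$ be real polynomials on $\mathbb R^\nu$ such that $1,\phi_1,\dots,\phi_s$ are linearly independent. Then for almost every $\xi$ and every $\varepsilon>0$, only finitely many $(a_0,\bm a)\in\mathbb Z\times(\mathbb Z^s\setminus\{0\})$ satisfy
\[
\Big|a_0+\sum_ra_r\phi_r(\xi)\Big|\le\|\bm a\|_\infty^{-s-\varepsilon}.
\]

For $d'\in\{d,d+1\}$, apply this with $\varepsilon=1$ to the nonconstant monomials of degree at most $d'$. Almost surely no nonzero integer polynomial vanishes at $\xi$. Considering real and imaginary parts, we obtain $\kappa(\xi)>0$ such that $|p(\xi)|\ge\kappa(\xi)\hgt(p)^{-\mu_{d'}}$ for every nonzero $p$ of degree at most $d'$. Since $Q\to\infty$, with probability tending to one
\begin{equation}\label{eq:sep}
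|p(\xi)|\ge Q^{-1}\hgt(p)^{-\mu_{d'}}\qquad(p\ne0,\ \deg p\le d',\ d'\in\{d,d+1\}),
\end{equation}
and every monomial of degree at most $d+1$ has modulus at most $Q$ at $\xi$. We work on this event.

(a) Let $\varrho=\frac12Q^{-1}(2Q)^{-\mu_d}$. Let $A$ be the union of the open discs of radius $\varrho$ around the values $f(\xi)$ with $\deg f\le d$ and $\hgt(f)\le Q$. By \eqref{eq:sep} the discs are disjoint, and there are at least $Q^{2\mu_d}=P$ of them. Hence $A$ has area at least $\pi4^{-\mu_d-1}Q^{-2}$. It lies in a disc of radius $O(Q^2)$.

We now use Ruzsa's covering argument \cite{TV}. Among the points of modulus at most two in the square grid of mesh $P^{-1/2}$, choose greedily a maximal set $\Xi$ for which the translates $\tau+A$ are disjoint. Comparing areas gives $|\Xi|=O(Q^6)$, which is small. Every $v$ in the unit disc is within $P^{-1/2}$ of such a grid point $v_0$. By maximality, $v_0+A$ meets $\tau+A$ for some $\tau\in\Xi$. Thus $v_0$ is within $2\varrho\le P^{-1/2}$ of $\tau+f_1(\xi)-f_2(\xi)$, where $f_1,f_2$ have degree at most $d$ and height at most $Q$. Take $f=f_1-f_2$.

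(b) We have $|p(\xi)|=O(Q^2)\le Q^3$ for large $P$. By \eqref{eq:sep}, the values of distinct polynomials of degree at most $d+1$ and height $O(Q)$ are separated by at least a constant times
\[
Q^{-1-\mu_{d+1}}=Q^{-1}P^{-(1+\eta)/2}.
\]
A disc of radius $RP^{-1/2}$ with $R\ge1$ therefore contains the values of $O(R^2Q^2P^\eta)$ such polynomials. This is small when $R$ is small. The user lists these polynomials for each of its candidates for $p(\xi)$. \qed

\section{Proof of Proposition \ref{prop:merge}}\label{app:merge}

\emph{Inequality \eqref{eq:merge}.} Send each of the $(q+1)n$ vectors in one slot, scaled by $\sqrt{P/m}$. Divide them into $n$ groups, and consider one group $\bm v_0,\dots,\bm v_q$. Label the $q$ matrices of $\bm v_c$ as $\bm G_{c,\rho}$ with $\rho\in\{0,\dots,q\}\setminus\{c\}$. Let $\bm G_{c,c}$ be the $N\times m$ channel matrix of the slot that carried $\bm v_c$.

Let $\xi_c$ list $(\bm G_{c,0},\dots,\bm G_{c,q})$. Each $\xi_c$ has the law required in Section \ref{sec:poly}. Dependence between different $\xi_c$ is harmless, by the union bound. We use the same formal variables for all $c$, so that $\sg_{\rho,ia}(\xi_c)$ is entry $(i,a)$ of $\bm G_{c,\rho}$. Let $f_{c,a}$ be an expansion of $v_{c,a}$ at $\xi_c$. For user $i$ put
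\[
p_{c,\rho}=\sum_a\sg_{\rho,ia}f_{c,a}.
\]
By Rule 1, the user knows $p_{c,c}$ for every $c$, and it suffices that it learn every $p_{c,\rho}$.

For $u=1,\dots,q$, draw by common randomness a fresh point $\xi'_u$ listing $q+1$ Gaussian matrices. Attach these matrices to the vector with entries $Q^{-3}(f_{u,a}-f_{0,a})(\xi'_u)$. Over all groups this is an instance of $\Pc(qn,q+1,m)$. Once it is solved, Rule 2 shows that the user knows $p_{u,\rho}-p_{0,\rho}$ for all $u$ and $\rho$. For each $\rho$ it also knows $p_{\rho,\rho}$, and hence all of $p_{0,\rho},\dots,p_{q,\rho}$.

\emph{Inequality \eqref{eq:split}.} Treat each vector separately. Split it into blocks $\bm v^1,\dots,\bm v^b\in\C^m$, and split its matrices into blocks $\bm G^j_\rho$. Draw an auxiliary $N\times m$ Gaussian matrix $\bm H$ by common randomness. Let $\xi$ list all $\bm G^j_\rho$ and $\bm H$, and let $f^j_a$ be an expansion of $v^j_a$ at $\xi$. Put
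\[
\Dc_{\rho,j}=\sum_{i,a}\sg^j_{\rho,ia}\partial_{ia},\qquad F_{\rho,a}=\sum_{j=1}^b\Dc_{\rho,j}f^j_a .
\]
As in \eqref{eq:leib}, for each $\rho$,
\[
\sum_{j,a}\sg^j_{\rho,ia}f^j_a=\sum_{j=1}^b\Dc_{\rho,j}\Big(\sum_a\sh_{ia}f^j_a\Big)-\sum_a\sh_{ia}F_{\rho,a}.
\]
By Rule 1, it is enough for user $i$ to know $\sum_a\sh_{ia}\psi_a$ for $b+q$ polynomial vectors $\psi$, namely $f^1,\dots,f^b$ and $F_1,\dots,F_q$. For each $\psi$ draw a fresh independent copy $\xi'$ of $\xi$, and attach the $\bm H$-part of $\xi'$ to the vector $Q^{-3}\psi(\xi')$. Over all $n$ vectors this is an instance of $\Pc((q+b)n,1,m)$. By Rule 2, its solution provides the required polynomials. \qed

\section{Proof of Theorem \ref{th:full}}\label{app:full}

Let $b=\lceil\ln N\rceil^{c}$, $r=\lceil\ln N\rceil^{c+1}$ and $S=\lceil\ln N/\ln b\rceil$. Call $nq$ the \emph{load} of $\Pc(n,q,m)$. Start from $\Pc(r^4,1,N)$ and perform $S$ stages, each with two parts.

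First, for $q=1,\dots,r-1$, pad the number of vectors to a multiple of $q+1$ and apply \eqref{eq:merge}. Padding adds at most $q^2$ to the load, and \eqref{eq:merge} preserves it. With load $w$, this step takes at most $w/(qL)+1$ intervals. Second, pad $m$ to a multiple of $b$ and apply \eqref{eq:split}. This takes no time, resets $q$ to one, replaces $m$ by $\lceil m/b\rceil$ and multiplies the load by $1+b/r$.

Every transmission uses $m\le N\le M_t$ antennas. Since $S=o(\ln N)$ and $b/r\le1/\ln N$, the load never exceeds
\[
(r^4+Sr^3)(1+b/r)^S=(1+o(1))\,r^4 .
\]
After $S$ stages $m=1$, and we finish with \eqref{eq:bc}. The total number of slots satisfies
\[
LT\le(1+o(1))\,r^4\big(S(1+\ln r)+1\big)+L(Sr+1)=\Big(\frac{c+1}{c}+o(1)\Big)r^4\ln N .
\]
Thus $T=O((\ln N)^{4c+5})$, and Lemma \ref{lem:code} with $n=r^4$ gives the claim. \qed

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

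Let $Y_i^k$ denote the outputs of user $i$, and $\Omega^k$ all channels, up to interval $k$. A bar denotes the average over all relabelings of the users. Define
\[
\Delta_k(i)=\overline{H}\big(W_i\mid W_1,\dots,W_{i-1},\,Y_1^k,\dots,Y_i^k,\,\Omega^k\big).
\]
Then $\Delta_0(i)=w:=\frac1N\sum_{i'}\log|\mathcal W_{i'}|$, and $\Delta_T(i)=o(\log P)$ by Fano's inequality. We claim that for all nondecreasing integers $l_{i_0},\dots,l_N$ with $1\le l_i\le i$,
\begin{equation}\label{eq:step}
\sum_{i=i_0}^N\frac{\big(\Delta_{k-1}(i)-\Delta_k(l_i)\big)^+}{l_i}\le L\log(1+P).
\end{equation}

Let $X$ be the input of interval $k$. Let $Z_1,Z_2,\dots$ be the channel and output pairs of virtual users that observe $X$ through fresh channels and noise, and write $Z^l=(Z_1,\dots,Z_l)$. Put
\[
A_i=(W_1,\dots,W_i,\,Y_1^{k-1},\dots,Y_i^{k-1},\,\Omega^{k-1}),
\]
and let $A_i^-$ be $A_i$ without $W_i$. Given the messages and the past, $Z^l$ has the same law as the current channels and outputs of users $i-l+1,\dots,i$. The current channels of the other users are independent of all these variables. Dropping the messages and outputs of users $1,\dots,i-l$ from the conditioning therefore gives $\overline H(W_i\mid A_i^-,Z^l)\le\Delta_k(l)$. Hence
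\begin{equation}\label{eq:mi}
\big(\Delta_{k-1}(i)-\Delta_k(l)\big)^+\le\overline I(W_i;Z^l\mid A_i^-).
\end{equation}

Fix a labeling and let $J(l,i)=I(X;Z^l\mid A_i)/l$. The chain rule and the Markov chain $A_i-X-Z^l$ give
\[
I(W_i;Z^l\mid A_i^-)\le I(A_i;Z^l\mid A_{i-1})=l\,\big(J(l,i-1)-J(l,i)\big).
\]
The $Z_l$ are i.i.d.\ given $X$, so $I(X;Z_l\mid Z^{l-1},A_i)$ is nonincreasing in $l$. Therefore $J(l,i)$ is nonincreasing in $l$, and
\[
\sum_{i=i_0}^N\big(J(l_i,i-1)-J(l_i,i)\big)\le J(l_{i_0},i_0-1)\le I(X;Z_1)\le L\log(1+P).
\]
Averaging over labelings and using \eqref{eq:mi} proves \eqref{eq:step}.

Extend $\Delta_k$ to $[1,N+1)$ by $\Delta_k(x)=\Delta_k(\lfloor x\rfloor)$. Fix $\sigma\ge1$ with $\sigma^T<N+1$. For $u\in[0,1)$, apply \eqref{eq:step} to the indices with $i+u\ge\sigma$, taking $l_i=\lfloor(i+u)/\sigma\rfloor$. Since $1/l_i\ge\sigma/(i+u)$, integration over $u$ gives
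\begin{equation}\label{eq:int}
\int_\sigma^{N+1}\big(\Delta_{k-1}(x)-\Delta_k(x/\sigma)\big)^+\frac{dx}{x}\le\frac L\sigma\log(1+P).
\end{equation}
Define
\[
\Phi_k=\int_{\sigma^{T-k}}^{(N+1)\sigma^{-k}}\Delta_k(x)\,\frac{dx}{x}.
\]
A change of variables in $\Phi_k$ shows that $\Phi_{k-1}-\Phi_k$ is at most the left side of \eqref{eq:int}. Also $\Phi_0=w\ln((N+1)/\sigma^T)$ and $\Phi_T=o(\log P)$. Summing over $k$ and letting $P\to\infty$ yields
\[
D(N,T)\le\frac{N}{\sigma\ln\big((N+1)/\sigma^T\big)} .
\]
The two bounds follow from $\sigma=1$ and $\sigma=(N+1)^{1/T}/e$. \qed

\section{Proof of Theorem \ref{th:lin}}\label{app:lin}

Keep one symbol of each user with $b_i\ge1$ and set all other symbols to zero. In this proof $N$ is the number of these users. Let $\bm e_i\in\C^{1\times N}$ be the coordinate functional of user $i$, and let $\mathcal Y_i^k$ be the span of the rows it has observed up to interval $k$. Define
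\[
\phi_k=\min_{\mathcal B}\Big\{2\dim\mathcal B+\big|\{i:\bm e_i\notin\mathcal Y_i^k+\mathcal B\}\big|\Big\},
\]
where $\mathcal B$ ranges over the subspaces of $\C^{1\times N}$. Then $\phi_0=N$, and $\phi_T=0$ almost surely. We show that almost surely
\begin{equation}\label{eq:drift}
\phi_{k-1}\le\phi_k+4L\sqrt{TN}+2L^2T .
\end{equation}

Condition on the CSIT available in interval $k$. Write $\bm h_i=\bm h_i[k]$ and $\bm E(\lambda)=\sum_j\lambda_j\bm E_j[k]$ for $\lambda\in\C^L$. Let $\mathcal B$ attain $\phi_k$, and let $S=\{i:\bm e_i\in\mathcal Y_i^k+\mathcal B\}$. For $i\in S$ choose
\[
\bm a_i=\bm e_i+\bm y_i+\bm h_i\bm E(\lambda^{i})\in\mathcal B,\qquad \bm y_i\in\mathcal Y_i^{k-1},\quad\lambda^{i}\in\C^L .
\]
By minimality the $\bm a_i$ span $\mathcal B$, and deleting any $s$ of them lowers the rank by at most $s/2$. Edmonds' base packing theorem \cite{Edmonds} states that a family with this property contains two disjoint bases. Let their index sets be $S_1$ and $S_2$.

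Put $\mathcal U_i=\C\bm e_i+\mathcal Y_i^{k-1}$, so that $\dim\mathcal U_i\le LT$. For $i\in S$, the channel $\bm h_i$ lies in
\[
\mathcal L_i=\{\bm h\in\C^{1\times M_t}:\bm h\bm E(\lambda^{i})\in\mathcal B+\mathcal U_i\}.
\]
Let $r_i$ be the codimension of $\mathcal L_i$. We claim that almost surely $\sum_{i\in S\setminus S_1}r_i\le LTN$.

To see this, fix one of the finitely many pairs $(S,S_1)$, and fix the channels of the users in $S_1$. The parameters $(\bm y_i,\lambda^{i})_{i\in S}$ range over a space of dimension at most $LTN$. They determine $\mathcal B$ as the span of the $\bm a_i$ with $i\in S_1$, and hence they determine all $\mathcal L_i$. Consider the pairs of a parameter value and a tuple $(\bm h_i)_{i\in S\setminus S_1}$ for which the claimed inequality fails and $\bm h_i\in\mathcal L_i$ for all $i\in S\setminus S_1$. They form a constructible set whose fibers over the parameters have codimension greater than $LTN$. Its dimension is thus less than $M_t|S\setminus S_1|$, and its projection to the channels has measure zero. The channels have a conditional density, so the claim follows. The same holds for $S_2$, whence $\sum_{i\in S}r_i\le2LTN$.

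Let $R=\sqrt{TN}$ and $S_0=\{i\in S:r_i\le R\}$. Then $|S\setminus S_0|\le2LR$. Choose at most $L$ indices in $S_0$ whose vectors $\lambda^{i}$ span all $\lambda^{i}$ with $i\in S_0$. Add the row spaces of their matrices $\bm E(\lambda^{i})$ to $\mathcal B$, obtaining $\mathcal B'$. Each addition raises the dimension by at most $r_i+\dim\mathcal U_i\le R+LT$. For every $i\in S_0$ we now have $\bm h_i\bm E(\lambda^{i})\in\mathcal B'$, so $\bm e_i\in\mathcal Y_i^{k-1}+\mathcal B'$. Thus
\[
\phi_{k-1}\le\phi_k+2LR+2L(R+LT),
\]
which is \eqref{eq:drift}.

Summing over $k$ gives $N\le4LT\sqrt{TN}+2L^2T^2$. Hence $\sqrt N\le(2+\sqrt6)LT^{3/2}$ and $N\le20L^2T^3$. The bound on the DoF follows because $b_i\le LT$ for every user. \qed

\end{document}
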